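# A SHORT ANALYSIS OF FULLY DISTRIBUTED SEPARABLE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosk-Aoyama, Roughgarden, and Shah showed that a synchronous network without node identifiers, given bounds on its size and conductance, can approximately minimize a smooth, separable, convex function of superlinear growth under nonnegative linear equality constraints that have a positive solution. We give a short proof of their theorem. Our version of the algorithm has one stopping test and one guessed parameter, and its convergence follows from one quadratic identity. Each node evaluates the second derivative of its own cost once; in return, no prior curvature bounds are needed and the running time bound improves. We also recover the original bound for the original algorithm.

**Key words.** convex optimization, gossip algorithms, inexact gradient methods

**AMS subject classifications.** 90C25, 68W15

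## 1. Introduction.

Sensor and peer-to-peer networks must often allocate shared resources without a coordinator. An algorithm for such a network is called *fully distributed* if its nodes communicate only with their neighbors and use no unique identifiers. Even addition is delicate in this model, since a node cannot tell whether it has already counted a value. Mosk-Aoyama and Shah [7] showed that sums of nonnegative numbers can nevertheless be approximated quickly.

Mosk-Aoyama, Roughgarden, and Shah [6] built a constrained optimization algorithm on this primitive. Node $i$ controls a variable $x_i\ge0$, and the network must minimize $\sum_i f_i(x_i)$ subject to $m$ constraints $Ax=b$.

*Example 1 (shared production).* Operating node $i$ at level $x_i$ costs $f_i(x_i)$ and yields $A_{ji}x_i$ units of commodity $j$. The network must meet each demand $b_j$ at least total cost, although the suppliers of a commodity may be far apart.

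Under the assumptions listed in section 2, the main theorem of [6] (Theorem 9 there) produces, with high probability, a near-optimal $x$ with $\|Ax-b\|\le\epsilon\|b\|$ in time

$$O\left(\frac{mR^4L}{\epsilon^2\phi}\,\log^2U\,\log^2(NmRL\log U)\right).\tag{1}$$

Here $N$ bounds the network size from above and $\phi$ bounds the conductance from below. The parameter $R$ is the ratio of the largest to the smallest dual curvature on a certain ball, and $U$ is the multiplicative width of given ranges for these two curvatures. Finally, $L$ is the logarithm of the ratio of the initial infeasibility to $\epsilon\|b\|$. Logarithms in (1) are read as being at least 1. This paper gives a simpler proof of the theorem.

**1.1. Related work.** The algorithmic framework is that of [6]: add a logarithmic barrier, and perform dual gradient ascent with approximate sums. See also Shah's monograph [9]. The analysis in [6] treats two stopping conditions and tracks two measures of progress, the distance to the dual optimum and the gradient norm. The unknown curvatures are found by sorting and searching a two-dimensional grid. We know of no later simplification of this proof.

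Gradient methods with relative error have their own literature. Linearizing the gradient by the mean value theorem, as we do, is classical; see Polyak [8]. De Klerk, Glineur, and Taylor [3] used semidefinite programming to obtain contraction bounds for fixed steps and relative errors of order $1/R$. Gannot [4, Proposition 1.4] proved by a frequency-domain argument that the distance to the optimum contracts for errors of order $1/\sqrt R$. Our Lemma 3 is a form of that fact with weaker constants and a two-line proof. Uschmajew and Vandereycken [10] gave a short treatment of function values, but a monotone function value does not confine the iterates to the ball on which $R$ is defined.

For unknown parameters, Lan, Ouyang, and Zhang [5] start from one local curvature measurement and then guess and check. We borrow this idea. Vasin, Tyurin, and Gasnikov [11] adapt to unknown gradient errors using global smoothness and exact function values, neither of which is assumed here. Like our Lemma 1, their Lemma A.4 bounds the error in terms of the computed gradient.

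**1.2. Our contribution.** In the setting of section 2, we prove the guarantees of [6] with running time

$$O\left(\frac{mR^3(L+\log R)}{\epsilon^2\phi}\,\log^2(NmRL)\right).\tag{2}$$

Since $L+\ln R\le RL$, this is never larger than (1). The only result we import, apart from calculus and linear algebra, is the summation theorem of [7], which [6] also uses as a black box.

Inserting a known contraction theorem into [6] would shorten two of its lemmas, but would leave its stopping analysis and its parameter search in place. We simplify all three parts.

First, we compare the summation error with the direction that the nodes actually compute. One stopping test then suffices, and one inequality covers both of its outcomes.

Second, expanding a single quadratic form shows that the distance to the dual optimum contracts. This keeps the iterates in the ball and gives the rate at the same time. We need no second measure of progress and no Taylor expansion of the dual function.

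Third, a diagonal entry of the dual curvature matrix at the starting point is a sum of nonnegative local terms, so the network can estimate it. It lies between the two unknown curvatures, so only their ratio remains to be guessed. A doubling loop replaces the grid, the sorting, and the parameter $U$.

The last step requires node $i$ to evaluate $f_i''$ once, which the algorithm of [6] does not explicitly require. So that nothing in the original statement is lost, we also prove (1) for that algorithm.

**1.3. Organization.** Section 2 states the problem, and section 3 describes a run of the algorithm for a fixed guess. Section 4 analyzes such a run. Section 5 adds the doubling loop and completes the proof. Section 6, which the proof does not need, treats the original algorithm. The appendix states the summation theorem.

## 2. Problem statement and main result.

A connected network has nodes $1,\dots,n$ and operates in synchronous rounds. Nodes contact their neighbors at random according to a doubly stochastic matrix of conductance at least $\phi>0$ (see the appendix). Time is measured in rounds, and local computation is free. Norms are Euclidean. The problem is

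$$\text{(P)}\qquad\text{minimize }\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to }\ Ax=b,\quad x\ge0,$$

and OPT denotes its optimal value. We make the assumptions of [6]:

- Each $f_i:[0,\infty)\to\mathbf R$ is convex and twice continuously differentiable, and $f_i'(z)\to\infty$ as $z\to\infty$.
- The $m\times n$ matrix $A$ is nonnegative and has linearly independent rows.
- The vector $b$ is positive, and $Ax=b$ has a solution with all $x_i>0$.

Node $i$ knows $f_i$ and the $i$th column $a_i$ of $A$. Every node knows $b$, $\phi$, a bound $N\ge\max\{n,2\}$, an accuracy $\epsilon\in(0,1]$, a barrier weight $\theta>0$, and a starting vector $\lambda^0\in\mathbf R^m$.

**2.1. Main result.** The precise statement is Theorem 7.

*Theorem (informal).* Under the assumptions above, a fully distributed algorithm finds, with high probability and in time (2), vectors $x>0$ and $\lambda$ such that $\|Ax-b\|\le\epsilon\|b\|$ and $f(x)\le\mathrm{OPT}+\epsilon\|b\|\|\lambda\|+n\theta$.

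**2.2. Preliminaries.** The function $h_i(z)=f_i'(z)-\theta/z$ has a positive continuous derivative and maps $(0,\infty)$ onto $\mathbf R$. For each $\lambda\in\mathbf R^m$, node $i$ can therefore compute the unique $x_i(\lambda)>0$ with

$$f_i'(x_i(\lambda))=\frac{\theta}{x_i(\lambda)}-a_i^T\lambda.\tag{3}$$

Differentiating gives

$$\nabla x_i(\lambda)=-w_i(\lambda)\,a_i,\qquad\text{where}\quad w_i(\lambda)=\frac1{f_i''(x_i(\lambda))+\theta/x_i(\lambda)^2}>0.\tag{4}$$

Define the residual $r(\lambda)=Ax(\lambda)-b$. It is the gradient of the dual barrier function of [6], though we never use that function.

Each term $f_i(z)-\theta\ln z$ is strictly convex and tends to $+\infty$ at both ends of $(0,\infty)$. The sum of these terms thus has a unique minimizer on $\{x>0:Ax=b\}$. By the Lagrange multiplier rule, the minimizer is $x(\lambda^*)$ for some $\lambda^*$, which is unique because the rows of $A$ are independent. In particular, $r(\lambda^*)=0$.

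## 3. Algorithm description.

**3.1. The basic algorithm.** The nodes communicate only through the summation subroutine. Given nonnegative local numbers with sum $y>0$ and an accuracy $\eta$, a call *succeeds* if all nodes obtain the same $\hat y$ and

$$|\hat y-y|\le\eta y.\tag{5}$$

As long as every call succeeds, all nodes hold the same dual vector and make the same decisions.

An *inner run* starts at $\lambda^0$ and performs the iterations $k=0,1,\dots$ shown in Figure 1. It uses an accuracy $\eta$, a step size $t$, and an iteration limit $K$.

> **Iteration $k$**
>
> 1. Estimate each component of $Ax(\lambda^k)=\sum_ia_ix_i(\lambda^k)$ with accuracy $\eta$. Call the result $\hat s^k$, and set $d^k=\hat s^k-b$.
> 2. If $\|d^k\|\le\epsilon\|b\|/2$, halt and output $\lambda^k$ and $x(\lambda^k)$.
> 3. If $k\ge K$, abandon the run.
> 4. Set $\lambda^{k+1}=\lambda^k+t\,d^k$.

FIG. 1. *One iteration of an inner run.*

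**3.2. Choosing the parameters.** Let $B$ be the closed ball with center $\lambda^*$ and radius $\|\lambda^0-\lambda^*\|$. Let $\sigma_{\min}^2$ and $\sigma_{\max}^2$ be the extreme eigenvalues of $AA^T$. The curvature parameters, which are exactly those of [6], are

$$q=\sigma_{\min}^2\min_{i,\ \lambda\in B}w_i(\lambda),\qquad Q=\sigma_{\max}^2\max_{i,\ \lambda\in B}w_i(\lambda),\qquad R=\frac Qq.$$

We also set $L=\max\{1,\ \ln(\|r(\lambda^0)\|/(\epsilon\|b\|))\}$. The nodes know none of these quantities.

Before the first run, the nodes make one call with accuracy $1/2$ to obtain an estimate $\hat\kappa$ of

$$\kappa=\sum_{i=1}^nA_{1i}^2\,w_i(\lambda^0).$$

An inner run is then specified by a single number $\rho\ge4$, which is a guess at $4R$:

$$\eta=\frac{\epsilon}{4\sqrt\rho},\qquad t=\frac1{\rho\hat\kappa},\qquad K=\rho^2\ln\frac{2\rho\|d^0\|}{\epsilon\|b\|}.$$

The limit $K$ is computed when step 3 is first reached, at which point $d^0$ is known.

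## 4. Convergence analysis.

Throughout this section we assume that every call succeeds. Write

$$u^k=d^k-r(\lambda^k),\qquad e^k=\lambda^k-\lambda^*.$$

We begin with the summation error $u^k$. The first lemma holds whether or not the guess $\rho$ is correct.

**LEMMA 1.** *If the run halts in iteration $k$, then $\|r(\lambda^k)\|\le\epsilon\|b\|$. Otherwise,*

$$\|u^k\|\le\frac{\|d^k\|}{\sqrt\rho}\qquad\text{and}\qquad\frac12\|d^k\|\le\|r(\lambda^k)\|\le2\|d^k\|.\tag{6}$$

*Proof.* Omit the superscripts, and let $M=\max\{\|d\|,\epsilon\|b\|/2\}$. By (5), $\|u\|\le\eta\|Ax(\lambda)\|=\eta\|b+d-u\|$. Hence

$$4\sqrt\rho\,\|u\|\le\epsilon\|b\|+\|d\|+\|u\|\le3M+\sqrt\rho\,\|u\|,$$

and so $\|u\|\le M/\sqrt\rho\le M/2$. We have $M=\epsilon\|b\|/2$ if the run halts, and $M=\|d\|$ if it does not. Both claims now follow from $r(\lambda)=d-u$. □

The next lemma is the only place where the definitions of $q$ and $Q$ are used.

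**LEMMA 2.** *For all $\lambda,\mu\in B$, there is a symmetric matrix $H$ with eigenvalues in $[q,Q]$ such that $r(\lambda)-r(\mu)=-H(\lambda-\mu)$. Moreover, $q\le\kappa\le Q$.*

*Proof.* By (4) and the mean value theorem, $x_i(\lambda)-x_i(\mu)=-w_i(\xi_i)\,a_i^T(\lambda-\mu)$ for some $\xi_i\in B$. Take $H=\sum_iw_i(\xi_i)\,a_ia_i^T$. For a unit vector $v$ we have $\sum_i(a_i^Tv)^2\in[\sigma_{\min}^2,\sigma_{\max}^2]$, and therefore

$$v^THv=\sum_iw_i(\xi_i)(a_i^Tv)^2\in[q,Q].$$

This bound holds for any points $\xi_i\in B$. When all $\xi_i=\lambda^0$ and $v$ is the first coordinate vector, the sum is $\kappa$. □

It follows that $q/2\le\hat\kappa\le2Q$. Consequently, if $\rho\ge4R$, then

$$t\le\frac2{\rho q}\le\frac1{2Q}\qquad\text{and}\qquad tq\ge\frac1{2\rho R}\ge\frac2{\rho^2}.\tag{7}$$

We can now show that each step moves toward $\lambda^*$.

**LEMMA 3.** *If $\rho\ge4R$, $\lambda^k\in B$, and iteration $k$ reaches step 4, then $\|e^{k+1}\|^2\le(1-tq)\|e^k\|^2$. In particular, $\lambda^{k+1}\in B$.*

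*Proof.* Omit the superscript $k$. Lemma 2 with $\mu=\lambda^*$ gives $r(\lambda)=-He$, that is, $u=d+He$. Expanding $u^TH^{-1}u$ yields

$$2d^Te=u^TH^{-1}u-d^TH^{-1}d-e^THe\le\frac{\|u\|^2}q-\frac{\|d\|^2}Q-q\|e\|^2.$$

By (6), $\|u\|^2/q\le\|d\|^2/(4Q)$. Therefore

$$\|e+td\|^2\le(1-tq)\|e\|^2+t\left(t-\frac3{4Q}\right)\|d\|^2,$$

and the last term is nonpositive by (7). □

**THEOREM 4.** *An inner run executes $O(\rho^2(L+\log\rho))$ iterations. If $\rho\ge4R$, then it halts with an output $\lambda\in B$.*

*Proof.* If the run does not halt in iteration 0, then $\|d^0\|\le2\|r(\lambda^0)\|$ by (6). It then executes at most $K+2\le\rho^2(L+\ln4\rho)+2$ iterations.

Let $\rho\ge4R$. By Lemma 3, (7), and induction, every iterate lies in $B$ and satisfies $\|e^k\|\le\exp(-k/\rho^2)\|e^0\|$. Lemma 2 gives $q\|e^k\|\le\|r(\lambda^k)\|\le Q\|e^k\|$. If iteration $k$ reaches step 3, then (6) applies to iterations $k$ and 0, and so

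$$\frac{\epsilon\|b\|}4<\|r(\lambda^k)\|\le R\exp(-k/\rho^2)\,\|r(\lambda^0)\|\le\frac\rho2\exp(-k/\rho^2)\,\|d^0\|.$$

This says that $k<K$. The run is thus never abandoned, and so it halts. □

The objective bound is the usual gap estimate for a logarithmic barrier [1, section 11.2], [6, Corollary 7]. It follows directly from convexity.

**COROLLARY 5.** *The output of any inner run satisfies $f(x(\lambda))\le\mathrm{OPT}+\epsilon\|b\|\|\lambda\|+n\theta$.*

*Proof.* Let $x=x(\lambda)$, and let $y$ be feasible for (P). By convexity and (3),

$$f(x)-f(y)\le\sum_i\left(\frac\theta{x_i}-a_i^T\lambda\right)(x_i-y_i)\le n\theta-\lambda^Tr(\lambda).$$

Lemma 1 bounds $-\lambda^Tr(\lambda)$ by $\epsilon\|b\|\|\lambda\|$. □

For $\rho\ge4R$, the output lies in $B$, and so $\|\lambda\|\le\|\lambda^0\|+2\|\lambda^0-\lambda^*\|$. As in [6], a run with a wrong guess is not guaranteed to stay in $B$, but any output it produces still satisfies Lemma 1 and Corollary 5.

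## 5. Setting parameters.

The complete algorithm computes $\hat\kappa$ and then performs inner runs with $\rho=4,8,16,\dots$ until one of them halts. The $\ell$th call to the subroutine, counted over the whole execution, is given failure probability

$$\delta_\ell=\frac1{N^2\ell(\ell+1)}.$$

**LEMMA 6.** *If every call succeeds, then the algorithm halts with $\rho<8R$ after $O(R^2(L+\log R))$ iterations in total.*

*Proof.* The first guess with $\rho\ge4R$ is less than $8R$. By Theorem 4, the algorithm halts no later than that run, and the bounds on the lengths of the runs grow geometrically. □

**THEOREM 7.** *Under the assumptions of section 2, the following holds with probability at least $1-1/N^2$. The algorithm outputs $\lambda$ and $x=x(\lambda)>0$ such that*

$$\|Ax-b\|\le\epsilon\|b\|\qquad\text{and}\qquad f(x)\le\mathrm{OPT}+\epsilon\|b\|\|\lambda\|+n\theta,$$

*and its running time is*

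$$O\left(\frac{mR^3(L+\log R)}{\epsilon^2\phi}\,\log^2(NmRL)\right).$$

*Proof.* Each call uses fresh randomness, so call $\ell$ is the first to fail with probability at most $\delta_\ell$. Since $\sum_\ell\delta_\ell=1/N^2$, all calls succeed with the stated probability.

In that event, Lemma 1 and Corollary 5 give the two inequalities. By Lemma 6 there are $O(mR^2(L+\log R))$ calls, and each has $\eta^{-2}=O(R/\epsilon^2)$ and $\log(1/\delta_\ell)=O(\log(NmRL))$. By Theorem 9, each call takes $O(R\log^2(NmRL)/(\epsilon^2\phi))$ rounds. □

## 6. Extension to the original algorithm.

Lemma 2 also yields the bound (1) for the algorithm of [6] itself. Here the classical contraction estimate [8] is enough.

An inner run of that algorithm receives guesses $\hat q\le\hat Q$ for $q$ and $Q$. Put $\hat R=\hat Q/\hat q$, $\beta=1/2+\epsilon/3$, and $\gamma=\beta/(6\hat R)$. The run uses the update in step 4 of Figure 1, with

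$$\eta=\frac\epsilon{18\hat R},\qquad t=\frac{(1-\gamma)^2-\beta(1+\gamma)/6}{(1+\gamma)^2\,\hat Q\hat R}.$$

It halts when both of the following conditions hold:

$$(1-\eta)\left(1-\tfrac23\epsilon\right)\le\frac{\|\hat s^k\|}{\|b\|}\le(1+\eta)\left(1+\tfrac23\epsilon\right),\qquad\frac{\|d^k\|}{\|b\|}\le\tfrac23\epsilon+\eta\,\frac{1+\eta}{1-\eta}\left(1+\tfrac23\epsilon\right).$$

We need only two consequences of these formulas. Since $\gamma\le\beta/6\le5/36$, we have $1/3\le t\hat Q\hat R\le1$. Since $\eta\le\epsilon/18$, the run halts whenever $\|d^k\|\le\frac23\epsilon\|b\|$, and only if $\|d^k\|\le\frac45\epsilon\|b\|$.

**PROPOSITION 8.** *Suppose that every call succeeds. Any output of this run satisfies $\|r(\lambda)\|\le\epsilon\|b\|$, and hence the bound of Corollary 5. If $\hat q\le q$ and $\hat Q\ge Q$, then the run halts within $O(\hat R^2L)$ iterations.*

*Proof.* Write $r^k=r(\lambda^k)$. As in Lemma 1, $17\hat R\|u^k\|\le\epsilon\|b\|+\|d^k\|$. If the run halts in iteration $k$, this gives $\|r^k\|\le(\frac45+\frac9{85})\epsilon\|b\|\le\epsilon\|b\|$. Otherwise it gives $\|u^k\|\le\|d^k\|/(6\hat R)$, whence

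$$\|u^k\|\le\frac{\|r^k\|}{5\hat R}\qquad\text{and}\qquad\|r^k\|>\frac{\epsilon\|b\|}2.$$

Suppose that $\hat q\le q$, $\hat Q\ge Q$, $\lambda^k\in B$, and the run does not halt in iteration $k$. Every matrix $H$ from Lemma 2 satisfies $\|I-tH\|\le1-t\hat q$. Applying that lemma to $\lambda^k$ and $\lambda^*$ gives

$$e^{k+1}=(I-tH)e^k+tu^k,\qquad\|u^k\|\le\hat q\|e^k\|/5,$$

so $\lambda^{k+1}\in B$. Applying it to $\lambda^{k+1}$ and $\lambda^k$ then gives $r^{k+1}=(I-tH')r^k-tH'u^k$, and so

$$\|r^{k+1}\|\le\left(1-\tfrac45t\hat q\right)\|r^k\|\le\left(1-\frac1{4\hat R^2}\right)\|r^k\|.$$

By induction, every iteration $k$ that does not halt has $k<4\hat R^2(L+\ln2)$. □

The outer loop of [6] tries $O(\log^2U)$ pairs of guesses in increasing order of $\hat R$ and allows each run $O(\hat R^2L)$ iterations. One pair has $q/2\le\hat q\le q$ and $Q\le\hat Q\le2Q$. There are therefore $O(mR^2L\log^2U)$ calls, each with $\eta\ge\epsilon/(72R)$. With the choice $\delta^{-1}=\Theta(N^2mR^2L\log^2U)$ made in [6], Theorem 9 and a union bound give (1) with probability $1-O(N^{-2})$.

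## 7. Discussion.

We chose the version of the algorithm with the shortest proof, and one more loop makes it faster. For each $\rho$, try all the step sizes $t=1/(2^j\hat\kappa)$ with $0\le j\le\log_2\rho$, and replace the factor $\rho^2$ in $K$ by $2\rho$. If $\rho\ge4R$, then $1\le2Q/\hat\kappa\le\rho$, so one of these step sizes lies in $(1/(4Q),1/(2Q)]$. It satisfies $tq\ge1/\rho$, and the proofs of Lemma 3 and Theorem 4 apply with $2\rho$ in place of $\rho^2$. The factor $R^3$ in Theorem 7 then becomes $R^2\log(2R)$.

Like the algorithm of [6], ours relies on synchronized rounds. We do not address the asynchronous case.

## Appendix. Description of summation subroutine.

Let $P$ be doubly stochastic, with $P_{ij}=0$ whenever $i\ne j$ are not neighbors. In each round, node $i$ contacts node $j$ with probability $P_{ij}$. The conductance of $P$ is

$$\Phi(P)=\min_{0<|S|\le n/2}\ \frac1{|S|}\sum_{i\in S,\ j\notin S}P_{ij}.$$

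To estimate $y=\sum_iy_i$, node $i$ draws $c=\lceil12\eta^{-2}\ln(4/\delta)\rceil$ independent exponential variables of rate $y_i$, taking them to be $+\infty$ if $y_i=0$. Communicating nodes replace their lists by the componentwise minimum. Each global minimum is exponential with rate $y$, and each node returns $c$ divided by the sum of its list. This use of exponential variables goes back to Cohen [2].

**THEOREM 9** (see [7]). *Let $y_1,\dots,y_n\ge0$ have sum $y>0$. Suppose that $\Phi(P)\ge\phi$, $N\ge\max\{n,2\}$, $0<\eta\le1/2$, and $0<\delta\le1/N$. There is a number of rounds, determined by $\eta,\delta,N,\phi$ and of order $O(\eta^{-2}\log^2(1/\delta)/\phi)$, after which, with probability at least $1-\delta$, all nodes hold the same estimate $\hat y$ and $|\hat y-y|\le\eta y$.*

In the numbering of the arXiv version of [7], Theorem 2 and Lemma 3 show that every node learns the global minima, and Lemma 2 gives the accuracy. The normalization $y_i\ge1$ used there is immaterial, because the procedure is scale invariant and nodes with $y_i=0$ only relay values.

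## REFERENCES

[1] S. BOYD AND L. VANDENBERGHE, *Convex Optimization*, Cambridge University Press, Cambridge, UK, 2004.

[2] E. COHEN, *Size-estimation framework with applications to transitive closure and reachability*, J. Comput. System Sci., 55 (1997), pp. 441–453.

[3] E. DE KLERK, F. GLINEUR, AND A. B. TAYLOR, *Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation*, SIAM J. Optim., 30 (2020), pp. 2053–2082.

[4] O. GANNOT, *A frequency-domain analysis of inexact gradient methods*, Math. Program., 194 (2022), pp. 975–1016; arXiv:1912.13494.

[5] G. LAN, Y. OUYANG, AND Z. ZHANG, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139, 2023.

[6] D. MOSK-AOYAMA, T. ROUGHGARDEN, AND D. SHAH, *Fully distributed algorithms for convex optimization problems*, SIAM J. Optim., 20 (2010), pp. 3260–3279.

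[7] D. MOSK-AOYAMA AND D. SHAH, *Fast distributed algorithms for computing separable functions*, IEEE Trans. Inform. Theory, 54 (2008), pp. 2997–3007; arXiv:cs/0504029.

[8] B. T. POLYAK, *Introduction to Optimization*, Optimization Software, New York, 1987.

[9] D. SHAH, *Gossip algorithms*, Found. Trends Netw., 3 (2009), pp. 1–125.

[10] A. USCHMAJEW AND B. VANDEREYCKEN, *A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions*, arXiv:2106.08020, 2021.

[11] A. VASIN, A. TYURIN, AND A. GASNIKOV, *Adaptive first-order methods with composite gradient error*, arXiv:2610.24863, 2026.
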